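\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb{E}_{\varepsilon}}
\newcommand{\Var}{\mathrm{Var}_{\varepsilon}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dGCV}{\mathrm{dGCV}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\LARGE\bf A Direct Proof of the Asymptotic Optimality of Distributed Generalized Cross-Validation}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The penalty in divide-and-conquer kernel ridge regression can be tuned by distributed generalized cross-validation (dGCV). Xu, Shang and Cheng showed that the dGCV score, less a term free of the penalty, is asymptotically equivalent to the true empirical loss. Their proof first treats a Mallows-type criterion and then passes to dGCV by a Taylor expansion. In this paper we remove both stages. The theorem follows from one exact identity and one elementary variance inequality, applied twice. The same argument shows that one of the original conditions is redundant and that another can be weakened to a necessary and sufficient one.
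\end{abstract}

\section{Introduction}

When a data set is too large for a single kernel ridge regression (KRR), a common remedy is to fit it in pieces and average the results. Consider independent and identically distributed observations $(x_i,y_i)$ with
\begin{equation}\label{model}
y_i=f_0(x_i)+\eps_i,\qquad i=1,\dots,N,
\end{equation}
and a reproducing kernel Hilbert space $\mathcal H$ with kernel $K$. The method of Zhang, Duchi and Wainwright (2015) splits the indices at random into sets $S_1,\dots,S_m$ of sizes $n_1,\dots,n_m$ and computes
\[
\widehat f_k=\arg\min_{f\in\mathcal H}\Big\{\frac1{n_k}\sum_{i\in S_k}(y_i-f(x_i))^2+\lambda\|f\|_{\mathcal H}^2\Big\},
\qquad \bar f=\frac1m\sum_{k=1}^m\widehat f_k .
\]
A penalty $\lambda$ that suits each $\widehat f_k$ is typically too large for $\bar f$. Xu, Shang and Cheng (2018, 2019) therefore introduced the dGCV score, which assesses $\bar f$ itself. Their main result, Theorem~1 of Xu et al.\ (2019), says that this score tracks the empirical loss of $\bar f$ with vanishing relative error.

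The simplest proof known to us is theirs, which follows the treatment of smoothing splines in Gu (2002); see also Gu and Ma (2005). It compares the loss with the risk, an unbiased risk estimate of the type of Mallows (1973) with the loss, and dGCV with that estimate. The first two comparisons take two variance calculations each. The third takes a Taylor expansion, a root-$N$ estimate for the average squared noise, and separate bounds on four remainder terms. For ordinary GCV there is also the approach of Li (1985, 1987), who interprets GCV as Mallows' criterion for a modified smoother of trace zero. It gives uniform results under further assumptions, but needs a theorem on Mallows' criterion and a comparison of the two smoothers. Recent analyses such as Du, Patil and Kuchibhotla (2023) and Misiakiewicz and Saeed (2024) concern a different target, the out-of-sample error.

Our proof uses no auxiliary criterion, modified smoother or expansion. After the denominator of dGCV is cleared, its error is exactly a small multiple of the loss plus a single inner product with the noise. Up to a constant, the loss is also such an inner product, so one variance inequality handles both.

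Several of the ideas are borrowed. The expectation of our identity is the calculation behind the ``GCV theorem'' of Craven and Wahba (1979) and Golub, Heath and Wahba (1979). The cancellation of the trace in it is the one underlying Li's trace-zero smoother. The variance inequality is a convenient form of the classical bounds for linear and quadratic forms (Whittle, 1960). Condition C1 below is used to bound the norm of the hat matrix, as in Xu et al.\ (2019). Our contribution is to use the identity before taking expectations and to estimate its random part in one piece. None of these earlier results is assumed.

Section~\ref{sec:krr} records the hat matrix of $\bar f$, and Section~\ref{sec:dgcv} defines dGCV and derives the identity. Section~\ref{sec:thry} states the results, Section~\ref{sec:disc} discusses their scope, and the Appendix contains their proofs.

\section{Kernel Ridge Regression Estimation}\label{sec:krr}

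List the observations subset by subset and write \eqref{model} as $Y=F+\eps$ in $\mathbb R^N$. Put $\bK_{kl}=[K(x_i,x_j)]_{i\in S_k,\,j\in S_l}$. By the representer theorem (Wahba, 1990), $\widehat f_l=\sum_{i\in S_l}\beta_iK(x_i,\cdot)$ with coefficient vector $(\bK_{ll}+n_l\lambda\bI)^{-1}(y_i)_{i\in S_l}$. The fitted values $\bar f(x_1),\dots,\bar f(x_N)$ are thus the entries of $\bA Y$, where
\begin{equation}\label{hat}
\bA=(\bH_1,\dots,\bH_m),\qquad
\bH_l=\frac1m\begin{pmatrix}\bK_{1l}\\ \vdots\\ \bK_{ml}\end{pmatrix}(\bK_{ll}+n_l\lambda\bI)^{-1}.
\end{equation}
This is the averaged hat matrix $\bar\bA_m(\lambda)$ of Xu et al.\ (2019). It need not be symmetric. Its diagonal blocks are $\bA_{ll}/m$, where $\bA_{ll}=\bK_{ll}(\bK_{ll}+n_l\lambda\bI)^{-1}$ is nonnegative definite.

Let $\bX$ denote the covariates together with the partition, and let $\EE$ and $\Var$ denote mean and variance given $\bX$. We assume that, given $\bX$, the errors are independent and
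\begin{equation}\label{noise}
\EE\eps_i=0,\qquad \EE\eps_i^2=\sigma^2,\qquad \EE\eps_i^4\le\kappa\sigma^4
\end{equation}
for constants $\sigma^2$ and $\kappa\ge1$. This includes the setting of Xu et al.\ (2019), whose proofs take the errors to be independent of the covariates with a finite fourth moment (see the proof of their Lemma~A.2).

\section{Tuning Parameter Selection}\label{sec:dgcv}

\subsection{Distributed Generalized Cross-Validation}

Let $w_1,\dots,w_N\ge0$ be weights determined by $\bX$ with $\sum_iw_i=N$, and let $\bW$ be the diagonal matrix they form. For $p,q\in\mathbb R^N$ set
\[
\langle p,q\rangle=N^{-1}p^T\bW q,\qquad \|p\|^2=\langle p,p\rangle .
\]
Single bars $|\cdot|$ denote the Euclidean norm of a vector or the spectral norm of a matrix. Dependence on $\lambda$ is left out of the notation. We need two normalized traces,
\[
t=\frac1N\tr(\bA\bW)=\frac1{Nm}\sum_{k=1}^m\tr(\bA_{kk}\bW_k),\qquad v=\frac1N\tr(\bA^T\bW\bA),
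\]
where $\bW_k$ is the block of $\bW$ indexed by $S_k$.

The estimation error is $e=\bA Y-F=b+\bA\eps$, where $b=\bA F-F$ is the bias. The empirical loss, the conditional risk and the dGCV score are
\begin{equation}\label{defs}
\bar L=\|e\|^2,\qquad \bar R=\EE\bar L=\|b\|^2+\sigma^2v,\qquad \dGCV=\frac{\|Y-\bA Y\|^2}{(1-t)^2}.
\end{equation}
From \eqref{noise} we also have
\begin{equation}\label{means}
\EE\|\eps\|^2=\sigma^2,\qquad \EE\langle\eps,e\rangle=\sigma^2t .
\end{equation}

\subsection{An Exact Identity}

Write the denominator $(1-t)^2$ as $1-s$, so that $s=2t-t^2$. Since $Y-\bA Y=\eps-e$, for $t\ne1$ we have $(1-s)\dGCV=\|\eps\|^2-2\langle\eps,e\rangle+\bar L$. Subtracting $(1-s)(\bar L+\|\eps\|^2)$ gives
\begin{equation}\label{identity}
(1-s)\big(\dGCV-\bar L-\|\eps\|^2\big)=s\bar L+Z,\qquad Z=\langle\eps,\;s\eps-2e\rangle .
\end{equation}
By \eqref{means}, the terms of first order in $t$ cancel in the mean of $Z$:
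\begin{equation}\label{meanZ}
\EE Z=\sigma^2(s-2t)=-\sigma^2t^2 .
\end{equation}
It remains only to show that $Z$ and $\bar L$ stay close to their means on the scale $\bar R$.

\section{Asymptotic Properties}\label{sec:thry}

Limits are taken as $N\to\infty$, and $o_P$, $O_P$ refer to the joint law of $\bX$ and $\eps$. The penalty is fixed in the sense that it is nonrandom. Both $\lambda$ and $m$ may vary with $N$.

\subsection{Asymptotic Optimality of dGCV}

In our notation, the conditions of Xu et al.\ (2019) read as follows.
\begin{description}
\item[{[C1]}] $\displaystyle \rho:=\frac1m\sum_{l=1}^m\lambda_{\max}\Big\{(\bK_{ll}+n_l\lambda\bI)^{-2}\Big(\frac1m\sum_{k=1}^m\bK_{kl}^T\bK_{kl}\Big)\Big\}=O_P(1)$.
\item[{[C2]}] $N\bar R\to\infty$ in probability.
\item[{[C3]}] (a) $\max_iw_i\le\bar w$ for a constant $\bar w$; (b) $(Nm)^{-1}\sum_{k}\tr(\bA_{kk})=o_P(1)$.
\item[{[C4]}] $t^2/v=o_P(1)$.
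\end{description}

Each condition has a visible role in \eqref{identity}. Condition C3 makes $s$ small, and C4 makes the mean of $Z$ small relative to $\bar R$. Conditions C1 and C2 control the fluctuations through the next lemma.

\begin{lemma}\label{lem}
Assume C3(a). Let $\bB$ be an $N\times N$ matrix and let $h\in\mathbb R^N$ be an affine function of $\eps$, where $\bB$ and the coefficients of $h$ are determined by $\bX$. Then, with $C=6\kappa\sigma^2\bar w$,
\[
\Var\langle\bB\eps,h\rangle\le\frac{C}{N}\,|\bB|^2\,\EE\|h\|^2 .
\]
\end{lemma}

\begin{theorem}\label{thm}
If C1--C4 hold, then
\begin{equation}\label{main}
\dGCV-\bar L-\frac1N\eps^T\bW\eps=o_P(\bar L).
\end{equation}
More precisely, under C1--C3, relation \eqref{main} holds if and only if $\sigma^2t^2=o_P(\bar R)$.
\end{theorem}

Both results are proved in the Appendix. The first assertion of Theorem~\ref{thm} is the main theorem of Xu et al.\ (2019), with general weights, unequal subset sizes and any number of subsets. The second comes from the same final line of the proof.

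\subsection{Remarks on the Conditions}

Nothing in this subsection is needed for Theorem~\ref{thm}.

\begin{remark}
Condition C3(b) can be omitted from the first assertion. The proof uses it only to obtain $t=o_P(1)$, and shows independently that $|\bA|^2\le\rho$. Since $v$ is a weighted average of the squared lengths of the rows of $\bA$, we have $v\le\rho$. Hence C1 and C4 already give $t=o_P(1)$.
\end{remark}

The fourth moment enters the proofs of Xu et al.\ (2019), but is not listed with their model. If ``fixed $\lambda$'' is read as a constant independent of $N$, it can be avoided. The kernel condition below holds for every bounded kernel, and in particular under the usual hypotheses of Mercer's theorem.

\begin{proposition}\label{prop}
Let $\lambda>0$ be constant and $\mathbb EK(x_1,x_1)<\infty$. Then Theorem~\ref{thm} also holds for i.i.d.\ errors, independent of $\bX$, that have mean zero and variance $\sigma^2\in(0,\infty)$, with no further moment assumption.
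\end{proposition}

This follows from a truncation, given at the end of the Appendix.

\section{Discussion}\label{sec:disc}

We have reduced the asymptotic optimality of dGCV to the identity \eqref{identity} and Lemma~\ref{lem}. The kernel and the partition serve only to give $|\bA|=O_P(1)$ and $t=o_P(1)$. The proof therefore applies to any linear smoother, symmetric or not, with these two properties in place of C1 and C3(b).

Like the original theorem, Theorem~\ref{thm} concerns one sequence of penalties at a time. A statement about the minimizer of dGCV over a continuum of penalties, like that of Li (1986) for ordinary ridge regression, would need bounds uniform in $\lambda$. Because \eqref{identity} is exact, such bounds would be needed only for $t$, $Z$ and $\bar L$.

\section*{References}
\begin{list}{}{\leftmargin=2em \itemindent=-2em \itemsep=0pt}
\item Craven, P. and Wahba, G. (1979). Smoothing noisy data with spline functions. \emph{Numerische Mathematik}, 31, 377--403.
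\item Du, J.-H., Patil, P. and Kuchibhotla, A. K. (2023). Subsample ridge ensembles: equivalences and generalized cross-validation. arXiv:2304.13016.
\item Golub, G. H., Heath, M. and Wahba, G. (1979). Generalized cross-validation as a method for choosing a good ridge parameter. \emph{Technometrics}, 21, 215--223.
\item Gu, C. (2002). \emph{Smoothing Spline ANOVA Models}. Springer.
\item Gu, C. and Ma, P. (2005). Optimal smoothing in nonparametric mixed-effect models. \emph{Annals of Statistics}, 33, 1357--1379.
\item Li, K.-C. (1985). From Stein's unbiased risk estimates to the method of generalized cross validation. \emph{Annals of Statistics}, 13, 1352--1377.
\item Li, K.-C. (1986). Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. \emph{Annals of Statistics}, 14, 1101--1112.
\item Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. \emph{Annals of Statistics}, 15, 958--975.
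\item Mallows, C. L. (1973). Some comments on $C_p$. \emph{Technometrics}, 15, 661--675.
\item Misiakiewicz, T. and Saeed, B. (2024). A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.
\item Wahba, G. (1990). \emph{Spline Models for Observational Data}. SIAM.
\item Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. \emph{Theory of Probability and Its Applications}, 5, 302--305.
\item Xu, G., Shang, Z. and Cheng, G. (2018). Optimal tuning for divide-and-conquer kernel ridge regression with massive data. \emph{Proceedings of Machine Learning Research}, 80, 5483--5491.
\item Xu, G., Shang, Z. and Cheng, G. (2019). Distributed generalized cross-validation for divide-and-conquer kernel ridge regression and its asymptotic optimality. \emph{Journal of Computational and Graphical Statistics}, 28, 891--908. Numbering follows arXiv:1612.05907.
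\item Zhang, Y., Duchi, J. and Wainwright, M. (2015). Divide and conquer kernel ridge regression: a distributed algorithm with minimax optimal rates. \emph{Journal of Machine Learning Research}, 16, 3299--3340.
\end{list}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[\bf Proof of Lemma~\ref{lem}]
We have $\langle\bB\eps,h\rangle=\eps^Tg$, where $g=N^{-1}\bB^T\bW h$ is affine in $\eps$, say $g=u+\bM\eps$. By C3(a),
\begin{equation}\label{size}
|u|^2+\sigma^2\sum_{i,j}M_{ij}^2=\EE|g|^2\le\frac{\bar w}{N}|\bB|^2\,\EE\|h\|^2 .
\end{equation}
Moreover,
\begin{equation}\label{split}
\eps^Tg-\EE(\eps^Tg)=\sum_iu_i\eps_i+\sum_iM_{ii}(\eps_i^2-\sigma^2)+\sum_{i<j}(M_{ij}+M_{ji})\eps_i\eps_j .
\end{equation}
Within each of the three sums, the terms are centered and uncorrelated. Hence
\[
\Var(\eps^Tg)\le3\Big(\sigma^2|u|^2+\kappa\sigma^4\sum_iM_{ii}^2+2\sigma^4\sum_{i\ne j}M_{ij}^2\Big)\le6\kappa\sigma^2\,\EE|g|^2,
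\]
and \eqref{size} gives the claim.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm}]
Assume C1--C3. Since each $\bA_{kk}$ is nonnegative definite,
$0\le t\le\bar w(Nm)^{-1}\sum_k\tr(\bA_{kk})=o_P(1)$. So $s=o_P(1)$, and we may work on the event $\{|t|<1,\ \bar R>0\}$, which is determined by $\bX$ and has probability tending to one.

By \eqref{hat}, the $l$th matrix in braces in C1 is similar to $m\bH_l^T\bH_l$, so $\rho=\sum_l|\bH_l|^2$. As $\bA\bA^T=\sum_l\bH_l\bH_l^T$, it follows that $|\bA|^2\le\rho$.

Now apply Lemma~\ref{lem} to
\[
Z=\langle\eps,\;s\eps-2e\rangle\qquad\text{and}\qquad \bar L-\|b\|^2=\langle\bA\eps,\;e+b\rangle .
\]
By \eqref{defs} and \eqref{means}, the second factors satisfy
\begin{align*}
\EE\|s\eps-2e\|^2&=4\bar R+\sigma^2s(s-4t)=4\bar R-\sigma^2t^2(4-t^2)\le4\bar R,\\
\EE\|e+b\|^2&=\bar R+3\|b\|^2\le4\bar R .
\end{align*}
Therefore
\[
\Var(Z/\bar R)\le\frac{4C}{N\bar R},\qquad \Var(\bar L/\bar R)\le\frac{4C\rho}{N\bar R},
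\]
and both bounds are $o_P(1)$ by C1 and C2. Apply Chebyshev's inequality given $\bX$, and remove the conditioning by bounded convergence. With \eqref{meanZ}, this yields
\begin{equation}\label{limits}
Z/\bar R=-\sigma^2t^2/\bar R+o_P(1),\qquad \bar L/\bar R=1+o_P(1).
\end{equation}
Dividing \eqref{identity} by $(1-s)\bar L$, we obtain
\[
\frac{\dGCV-\bar L-\|\eps\|^2}{\bar L}=-\{1+o_P(1)\}\frac{\sigma^2t^2}{\bar R}+o_P(1),
\]
which proves the equivalence. Finally, $\bar R\ge\sigma^2v$, so C4 gives $\sigma^2t^2/\bar R\le t^2/v=o_P(1)$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop}]
The fourth moment was used only for the middle sum $T$ in \eqref{split}. To recover \eqref{limits}, it suffices to show $\EE|T|=o_P(\bar R)$ for the two matrices that occur, namely $\bM=\bW(s\bI-2\bA)/N$ and $\bM=\bA^T\bW\bA/N$.

Since $\tr(\bA_{kk})\le\tr(\bK_{kk})/(n_k\lambda)$, we have $\mathbb E(Nt)\le\bar w\,\mathbb EK(x_1,x_1)/\lambda$, so $t=o_P(\bar R)$ by C2. The sum $\sum_i|M_{ii}|$ is at most $4t$ for the first matrix and equals $v$ for the second, so it is $O_P(\bar R)$ for both. Also $\sum_iM_{ii}^2=O_P(\bar R/N)=o_P(\bar R^2)$ by \eqref{size}. For $a>0$, split $\eps_i^2$ according to whether it exceeds $a$ and center each part. This gives
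\[
\EE|T|\le a\Big(\sum_iM_{ii}^2\Big)^{1/2}+2\,\mathbb E\big[\eps_1^2\mathbf 1\{\eps_1^2>a\}\big]\sum_i|M_{ii}| .
\]
Divide by $\bar R$, let $N\to\infty$, and then let $a\to\infty$.
\end{proof}

\end{document}
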